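# Is a Larger Projection Always Better? Sharp Limits on Regularization Tuning in Data Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable influence functions project gradients to a lower dimension $k$ and invert a regularized empirical Fisher matrix. Wang et al. (2025) found experimentally that attribution quality improves with $k$ once the regularization is tuned. They offered this as the answer to an open question about TRAK. We determine how far their finding can be turned into a guarantee, measuring quality by the population Pearson Linear Datamodeling Score (LDS) of a test example, averaged over the projection.

For Gaussian projections, exact monotonicity fails already in logistic regression. If the eigen-components of the test gradient are all within constant factors of their root-mean-square training values, the largest possible loss from enlarging the projection beyond $k$ is $\Theta(k^{-1/2})$. The upper bound holds for every spectrum and model size, and a retraining-free update of the regularization achieves it. Without the condition on the test gradient, the worst-case loss does not vanish as $k$ grows.

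For Kronecker projections of the kind used by LoGra, with Gaussian factors, no such guarantee exists even under the condition. Enlarging each factor by a multiple of order $\varepsilon^{-4}$ can lower the tuned LDS from $1-\varepsilon$ to $\varepsilon$.

## 1 Introduction

Influence functions estimate how each training example affects a model's prediction [1]. Methods such as TRAK [2] and LoGra [3] make them affordable by projecting gradients at random. This leaves two hyperparameters, the projection dimension $k$ and the regularization term $\lambda$. Both are expensive to tune, because the LDS requires many retrained models.

Park et al. [2] reported that the LDS can fall as $k$ grows. Wang et al. [4] traced this to an entanglement of the two hyperparameters: in their TRAK experiments, larger projections won once $\lambda$ was tuned. If this held in general, $k$ would need no tuning, since the largest affordable value would be the best one. Their evidence is empirical, and their theory treats $\lambda$ for a fixed projection.

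We ask **how much tuned LDS can be lost by enlarging the projection**. We use the attributor and the population Pearson LDS of [4]. We also use their concentration assumption on the test gradient, imposed in all coordinates, which we call *flatness*. Our contributions are the following.

- **A lower bound for Gaussian projections.** For every large $k$, we construct a flat logistic regression problem in which dimension $k$ beats, by $\Omega(k^{-1/2})$, every dimension above a constant multiple of $k$. It also beats the unprojected attributor. Without flatness the gap can be an absolute constant (Theorem 3.2).
- **A matching upper bound.** Under flatness the loss is $O(k^{-1/2})$, whatever the spectrum, the number of parameters and the outcome of retraining. The new value of $\lambda$ can be computed from the old one without retraining (Theorem 4.1 and Corollary 4.2).
- **A complete failure for Kronecker projections.** In a flat logistic regression problem whose empirical Fisher matrix is exactly a Kronecker product, the loss can be arbitrarily close to $1$ (Theorem 3.3).

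## 2 Background

### 2.1 Projected Influence Functions and Their Hyperparameters

**Notation.** Let $S$ be a training set of size $n$, and let $R_A(\theta)$ be the mean of the loss $L(z,\theta)$ over $A\subset S$. Let $\theta_A^*\in\mathbb R^p$ be the model trained on $A$, and assume $\nabla R_S(\theta_S^*)=0$. Fix a test example $z'$ with correct-class log-odds $f(z',\theta)$. Put

$$v=\nabla_\theta f(z',\theta_S^*),\qquad F=\frac1n\sum_{z\in S}\nabla L(z,\theta_S^*)\nabla L(z,\theta_S^*)^\top .$$

The eigenvalues of $F$ are $\mu_i$. The letters $c$ and $C$, without arguments or subscripts, denote positive absolute constants that may change from line to line.

**The attributor.** Wang et al. [4, Eq. (4)] model TRAK and LoGra by

$$\tau_{\lambda,P}(z',z)=-v^\top P(P^\top FP+\lambda I)^{-1}P^\top\nabla L(z,\theta_S^*).$$

We consider three choices of $P$.

- *Gaussian:* $P\in\mathbb R^{p\times k}$ has independent $N(0,1)$ entries.
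- *Kronecker:* $p=D^2$ and $P=P_1\otimes P_2$, with independent Gaussian factors in $\mathbb R^{D\times k}$.
- *No projection:* $P=I$, which we denote by $k=\infty$.

Rescaling $P$ only rescales $\lambda$, so the normalization has no effect on tuned performance.

**Assumption 2.1 ($\omega$-flatness).** We have $v\ne0$, and in some orthonormal eigenbasis of $F$ there is $C_1>0$ with $C_1\mu_i\le v_i^2\le\omega C_1\mu_i$ for all $i\le p$.

Here $\mu_i$ is also the mean square of the $i$th component of a training gradient. The test loss gradient is parallel to $v$, so for $p\le n$ this is the inequality in Assumption B.7 of [4], with $\omega=C_2/C_1$. For $p>n$ it additionally requires $v\in\operatorname{range}(F)$.

### 2.2 The Evaluation Metric

Let $A$ be a uniformly random subset of $S$ of fixed size $a$, where $0<a<n$. Suppose that $f(z',\theta_A^*)$ is not constant. The population Pearson LDS [4] is

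$$c_p(\tau)=\operatorname{Corr}_A\Big(f(z',\theta_A^*),\ \sum_{z\in A}\tau(z',z)\Big).$$

**Definition 2.2 (Tuned LDS).** Let $c_k(\lambda)=\mathbb E_P\,c_p(\tau_{\lambda,P})$ for Gaussian $P$, and let $c_\infty(\lambda)=c_p(\tau_{\lambda,I})$. The tuned LDS is

$$\Lambda(k)=\max\Big\{0,\ \sup_{\lambda>0}c_k(\lambda)\Big\}.$$

Define $\Lambda^\otimes(k)$ in the same way for Kronecker projections.

The floor at zero excludes the trivial gain that noise provides when the correlation is negative.

Under Assumption 2.1 we restrict all vectors to $\operatorname{range}(F)$, so that $F$ is invertible. A Gaussian projection remains Gaussian under this restriction. Define

$$b=F^{-1/2}v,\qquad Z=F^{1/2}P,\qquad H=Z(Z^\top Z+\lambda I)^{-1}Z^\top .$$

**Lemma 2.3.** There is a vector $\beta$ with $\|\beta\|\le1$, independent of $\lambda$ and $P$, such that $c_p(\tau_{\lambda,P})=\langle\beta,Hb\rangle/\|Hb\|$ whenever $P^\top v\neq0$.

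Retraining therefore affects the LDS only through $\beta$.

### 2.3 Related Work on Projection and Regularization

It is known that a dense sketch acts approximately as extra regularization. Dereziński et al. [5] prove this for sketches smaller than the stable rank. LeJeune et al. [6] prove it in proportional asymptotics, and Patil and LeJeune [7] add the variance term.

The closest work is by Seth, Jain and Tomar [8], who describe sketched influence as damped influence plus noise. Their noise law is asymptotic, is stated at $\lambda=0$, and assumes a bounded condition number. They also observe that Kronecker sketches behave like factor-wise damping, which is the mechanism behind our Theorem 3.3.

Hu et al. [9] show that projected and unprojected scores are close when $k$ is much larger than the effective dimension at $\lambda$. Non-asymptotic formulas for ridge regression [10, 11] have error terms that depend on the spectrum and on $\lambda$. Nakkiran et al. [12] prove that optimally tuned ridge risk is monotone in the projection dimension for isotropic covariates.

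The form of the approximation in Theorem 4.1 is what [6–8] would predict. A comparison of tuned scores, however, needs an error bound for a normalized correlation that is uniform over all $\lambda$. To our knowledge, this bound, its sharpness and the two counterexamples are new.

## 3 Examples in Which a Larger Projection Is Worse

### 3.1 Setup

All our examples are binary logistic regressions with $n\ge p$, retrained exactly on subsets of size $a=n/2$. Training is over a fixed closed ball with $\theta_S^*$ in its interior. The ball only ensures that $\theta_A^*$ exists for the rare separable subsets.

**Lemma 3.1 (Realization).** Let $F\succ0$, let $\beta_0$ be a unit vector, and let $b$ satisfy $\langle\beta_0,b\rangle>0$. For every $\varepsilon>0$, some such logistic regression has empirical Fisher matrix $F$, test gradient $F^{1/2}b$, and $\|\beta-\beta_0\|\le\varepsilon$.

By Lemma 2.3, replacing $\beta_0$ by $\beta$ changes every LDS by at most $\varepsilon$.

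### 3.2 Results

**Theorem 3.2 (Gaussian projections).** There is an absolute constant $k_0$ with the following property. For all $k\ge k_0$, $p\ge k+3$ and $\omega\ge1$, some $\omega$-flat logistic regression problem with $p$ parameters has $\Lambda(k)\ge0.99$ and

$$\Lambda(k)-\Lambda(\infty)\ \ge\ c\,\min\{1,\sqrt{\omega/k}\}.$$

For $\omega=1$, moreover, $\Lambda(k)-\Lambda(K)\ge c/\sqrt k$ for every $K\ge Ck$.

Taking $\omega=k$ shows that the loss need not tend to zero when flatness is dropped.

**Intuition behind Theorem 3.2.** We use $k-1$ very large eigenvalues to occupy all but one dimension of the sketch. The last dimension becomes a random line in a cluster of four nearby eigenvalues. The mean shrinkage that this line applies to the cluster lies outside the convex hull of all ridge shrinkage patterns. A separating hyperplane then gives a retraining response on which the sketch beats every $\lambda$.

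**Theorem 3.3 (Kronecker projections).** Let $0<\varepsilon<1$, $k\ge36/\varepsilon^2$ and $D\ge400k/\varepsilon^4$. There is a $1$-flat logistic regression problem with $p=D^2$ and $F=\Sigma\otimes\Sigma$ such that

$$\Lambda^\otimes(k)\ge1-\varepsilon,\qquad \Lambda(\infty)\le\varepsilon,\qquad \Lambda^\otimes(K)\le\varepsilon\quad\text{for all }400k/\varepsilon^4\le K\le D.$$

The last bound holds even if $\lambda$ is tuned separately for each draw of $P$.

**Intuition behind Theorem 3.3.** The eigen-directions of $F$ form a $D\times D$ grid. In our example the small sketch keeps the leading $k\times k$ square, where the true response lies. A scalar $\lambda$ instead thresholds products of eigenvalues. To admit most of the square, it must first admit two long, irrelevant strips along the axes. Only a small projection cuts these strips short.

## 4 A Matching Guarantee for Gaussian Projections

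### 4.1 Problem: Transferring $\lambda$ to a Larger Projection

Given a value of $\lambda$ that works at dimension $k$, we seek a value that works almost as well at $K>k$. As in [6], define the *effective regularization* $\rho>0$ as the unique solution of

$$\frac\lambda\rho+\sum_i\frac{\mu_i}{\mu_i+\rho}=k. \tag{1}$$

Write $h_i=\mu_i/(\mu_i+\rho)$ and $w_i=h_i(1-h_i)$. In the eigenbasis of Assumption 2.1, define the noise-to-signal ratio

$$\nu_k(\rho)=\frac{\sum_iw_i}{k-\sum_ih_i^2}\cdot\frac{\sum_ib_i^2w_i}{\sum_ib_i^2h_i^2}.$$

### 4.2 Analysis: A Uniform Formula for the Projected LDS

**Theorem 4.1.** Under Assumption 2.1, for every $k\ge1$ and $\lambda>0$,

$$\left|\,c_k(\lambda)-\frac{c_\infty(\rho)}{\sqrt{1+\nu_k(\rho)}}\,\right|\ \le\ \frac{C\omega^2}{\sqrt k}.$$

**Remark (Proof outline).** The full proof is in Appendix B. Uniformity in $\lambda$ and in the spectrum prevents us from assuming that $Z^\top Z+\lambda I$ is well conditioned. We use a Gaussian integration-by-parts identity whose error terms have total weight at most one. It controls $\mathbb EH$, and interpolation in $\lambda$ then controls $\mathbb EH^2$. A second-order expansion of the correlation turns relative fluctuations of size $k^{-1/4}$ into a bias of size $k^{-1/2}$.

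### 4.3 Algorithm: Updating $\lambda$ Without Retraining

**Algorithm 1.** Given $k$, $\lambda$ and $K>k$:

1. Solve (1) for $\rho$.
2. Return $\lambda'=\lambda+(K-k)\rho$. If $K=\infty$, return $\lambda'=\rho$.

The output depends on the problem only through the spectrum of $F$. In particular, it is the same for all test examples.

**Corollary 4.2.** Under Assumption 2.1, Algorithm 1 satisfies $\max\{0,c_K(\lambda')\}\ge c_k(\lambda)-C\omega^2/\sqrt k$. Hence, for each fixed $\omega\ge1$, as $k\to\infty$,

$$\sup_{\omega\text{-flat problems}}\ \ \sup_{k<K\le\infty}\big[\Lambda(k)-\Lambda(K)\big]=\Theta(k^{-1/2}).$$

*Proof.* For finite $K$, the pair $(K,\lambda')$ has the same solution $\rho$ in (1). Also $\nu_K(\rho)\le\nu_k(\rho)$, where $\nu_\infty=0$. If $c_\infty(\rho)\ge0$, apply Theorem 4.1 at both dimensions; its formula is exact at $K=\infty$. If $c_\infty(\rho)<0$, the theorem gives $c_k(\lambda)\le C\omega^2/\sqrt k$. Taking the supremum over $\lambda$ proves the upper bound. Theorem 3.2 gives the lower bound. ∎

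## 5 Discussion and Conclusion

For Gaussian projections and flat test gradients, the explanation of Wang et al. holds up to an error of order $k^{-1/2}$, and no tuning procedure can improve this order. The explanation does not extend to Kronecker projections. There, the projection dimension can act as a regularizer that no scalar $\lambda$ replaces.

**Limitations.** We study one test example, the empirical Fisher attributor and the Pearson relaxation of the LDS. The upper bound averages over the projection and does not cover test gradients outside $\operatorname{range}(F)$. Its dependence on $\omega$ does not match the lower bound. The constant $c$ in Theorem 3.2 is small. Our examples exploit a mismatch between the Hessian and the empirical Fisher matrix, a known phenomenon [13]. We make no claim about how often they occur in practice.

## Appendix A. Omitted Details of Sections 2 and 3

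### A.1 Proof of Lemma 2.3

The sum $\sum_{z\in A}\nabla L(z,\theta_S^*)$ has mean zero and covariance $s_a^2F$, where $s_a^2=a(n-a)/(n-1)$ [4, Lemma B.1]. Therefore

$$\zeta_A=-s_a^{-1}F^{-1/2}\sum_{z\in A}\nabla L(z,\theta_S^*)$$

has mean zero and identity covariance. Moreover, $\sum_{z\in A}\tau_{\lambda,P}(z',z)=s_a\langle Hb,\zeta_A\rangle$. The formula follows with

$$\beta=\frac{\operatorname{Cov}(\zeta_A,f(z',\theta_A^*))}{\operatorname{sd}f(z',\theta_A^*)}.$$

Bessel's inequality gives $\|\beta\|\le1$. ∎

### A.2 Proof of Lemma 3.1

Absorb the labels into the inputs, so that the loss is $\log(1+e^{-\langle\theta,x\rangle})$. Let $\sigma$ be the sigmoid.

**One dimension.** Take $J\ge2$ examples with input $x>0$ and one with input $-y$, where $y>0$ is determined by

$$y\sigma(y)=Jx\sigma(-x)=:G.$$

The gradients at $\theta=1$ sum to zero, so $\theta=1$ is the minimizer. The squared gradients sum to $G^2(1+1/J)$, and the second derivatives sum to $G(x\sigma(x)+y\sigma(-y))$. The ratio of the Hessian to the empirical Fisher information is thus

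$$\frac{x\sigma(x)+y\sigma(-y)}{(J+1)\,x\sigma(-x)}.$$

This ratio is continuous in $x$. It equals $1$ at $x=y=\log J$, and it is at most $8/(J+1)$ at $x=1$. So every ratio in $[8/(J+1),1]$ occurs.

**General dimension.** The matrix $bb^\top/\langle\beta_0,b\rangle+I-\beta_0\beta_0^\top$ is positive definite and maps $\beta_0$ to $b$. Let $\Omega$ be a positive multiple of it with eigenvalues $\vartheta_l\in(0,1]$ and orthonormal eigenvectors $o_l$. Choose $J$ with $8/(J+1)\le\min_l\vartheta_l$.

For each $l$, take the one-dimensional data set with ratio $\vartheta_l$ and multiply its inputs by the vector $\gamma_lF^{1/2}o_l$, where $\gamma_l>0$. These vectors form a basis, so the union of the data sets decouples into $p$ one-dimensional problems. Choose $\gamma_l$ so that the $l$th set contributes $F^{1/2}o_lo_l^\top F^{1/2}$ to the empirical Fisher matrix. That matrix is then $F$, and $\nabla^2R_S(\theta_S^*)=F^{1/2}\Omega F^{1/2}$. Take the test input to be $v=F^{1/2}b$, so that $f(z',\theta)=v^\top\theta$.

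**Retraining.** Replicate all examples the same even number of times and let $n\to\infty$. This changes neither matrix. Let $\pi_A$ list the proportions of the original examples in $A$. The minimizer is bounded, and by the implicit function theorem it is smooth in $\pi_A$ near $\pi_S$. Hence, uniformly in $A$,

$$\theta_A^*-\theta_S^*=-\big(\nabla^2R_S(\theta_S^*)\big)^{-1}\nabla R_A(\theta_S^*)+O(\|\pi_A-\pi_S\|^2).$$

Hoeffding's inequality for sampling without replacement gives $\mathbb E\|\pi_A-\pi_S\|^4=O(n^{-2})$. Therefore

$$f(z',\theta_A^*)-f(z',\theta_S^*)=\frac{s_a}{a}\langle\Omega^{-1}b,\zeta_A\rangle+O_{L^2}(1/n).$$

Since $s_a/a\asymp n^{-1/2}$, we obtain $\beta\to\Omega^{-1}b/\|\Omega^{-1}b\|=\beta_0$. ∎

### A.3 Proof of Theorem 3.2

**Lemma A.1.** There are $\mu_1,\dots,\mu_4>0$ and a unit vector $\alpha\in\mathbb R^4$ such that, for $g\sim N(0,I_4)$,

$$s_{\rm proj}:=\sum_i\alpha_i\,\mathbb E\frac{\mu_ig_i^2}{\sum_j\mu_jg_j^2}\ >\ s_{\rm ridge}:=\sup_{\lambda>0}\sum_i\frac{\alpha_i\mu_i}{\mu_i+\lambda}\ \ge0.$$

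*Proof.* For distinct $\mu_i$, define

$$\phi(s)=1-\frac{(1-6s+3s^2)^2}{\prod_{j=1}^4(1+\mu_js)}.$$

This function vanishes at $0$, is bounded at infinity and has at most simple poles. Partial fractions therefore give $\phi(s)=\sum_i\alpha_i\mu_is/(1+\mu_is)$ for some $\alpha$. For this $\alpha$ we have $0\le s_{\rm ridge}=\sup_{s>0}\phi(s)\le1$.

Using $1/x=\frac12\int_0^\infty e^{-sx/2}ds$ and evaluating the Gaussian integrals,

$$s_{\rm proj}=\int_0^\infty\frac{\phi(s)}{2s}\prod_j(1+\mu_js)^{-1/2}\,ds.$$

Let all $\mu_j\to1$. The function $\phi(s)/s$ stays uniformly bounded, so dominated convergence applies. With $y=s/(1+s)$, the limit of $\phi$ is $1-(1-8y+10y^2)^2$. Thus

$$s_{\rm proj}\to\frac12\int_0^1(16-84y+160y^2-100y^3)(1-y)\,dy=\frac76 .$$

Fix distinct $\mu_j$ close enough to $1$ that $s_{\rm proj}>1$, and normalize $\alpha$. ∎

*Proof of Theorem 3.2.* Put $\Gamma=s_{\rm proj}-s_{\rm ridge}$, $R_0=\max\{40,80/\Gamma\}$ and $k_0=\lceil R_0^2\rceil+1$. Let $R=\max\{R_0,\sqrt{(k-1)/\omega}\}$ and $e=\mathbf 1/\sqrt{k-1}\in\mathbb R^{k-1}$. On blocks of sizes $k-1$, $4$ and $p-k-3$, set

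$$F=\operatorname{diag}(TI,\ \mu_1,\dots,\mu_4,\ T^{-1}I),\qquad b=(Re,\mathbf 1,\mathbf 1),\qquad\beta_0=(\sqrt{0.99}\,e,\ 0.1\alpha,\ 0).$$

All $b_i^2$ lie in $[1/\omega,1]$, and $\langle\beta_0,b\rangle>0$. We first evaluate the scores with $\beta=\beta_0$ as $T\to\infty$.

**Dimension $k$.** As $\lambda\to0$, the matrix $H$ tends to the orthogonal projection onto $\operatorname{range}(Z)$. Let $P_0$ consist of the first $k-1$ rows of $P$, and let the unit vector $q$ span its kernel. As $T\to\infty$,

$$Zq\to(0,\xi,0),\qquad T^{-1/2}ZP_0^+x\to(x,0,0)\quad\text{for every }x\in\mathbb R^{k-1}.$$

Here $\xi_i=\sqrt{\mu_i}\,g_i$ with $g\sim N(0,I_4)$, because $q$ is independent of the remaining rows. So $Hb\to(Re,\Pi_\xi\mathbf 1,0)$, where $\Pi_\xi$ projects onto $\xi$. The limiting score is

$$\frac{\sqrt{0.99}+\langle\alpha,\Pi_\xi\mathbf 1\rangle/(10R)}{\sqrt{1+\|\Pi_\xi\mathbf 1\|^2/R^2}}.$$

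We have $\|\Pi_\xi\mathbf 1\|\le2$, so the numerator lies in $(0,2)$. Sign symmetry gives $\mathbb E\langle\alpha,\Pi_\xi\mathbf 1\rangle=s_{\rm proj}$. By bounded convergence,

$$\liminf_{T\to\infty}\Lambda(k)\ge\sqrt{0.99}+\frac{s_{\rm proj}}{10R}-\frac4{R^2}>0.99 .$$

**No projection.** Here $\|Hb\|\ge RT/(T+\lambda)$. Also

$$0\le\frac{\mu_i}{\mu_i+\lambda}\cdot\frac{T+\lambda}{T}-\frac{\mu_i}{\mu_i+\lambda}\le\frac{\mu_i}T .$$

It follows that $\Lambda(\infty)\le\sqrt{0.99}+s_{\rm ridge}/(10R)+O(1/T)$.

**Conclusion.** The limiting gap is at least $\Gamma/(10R)-4/R^2\ge\Gamma/(20R)$. A large $T$ and Lemma 3.1 give a logistic regression with gap at least $\Gamma/(40R)$, which proves the first claim.

For $\omega=1$, Theorem 4.1 gives $\Lambda(K)\le\Lambda(\infty)+C/\sqrt K$. At least half of the gap therefore remains once $K/k$ exceeds an absolute constant. ∎

### A.4 Proof of Theorem 3.3

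Let $j=\lceil\varepsilon^2k/36\rceil$, so that $j\le\varepsilon^2k/18$. Set

$$\Sigma=\operatorname{diag}(T^3I_j,\ TI_{k-j},\ I_{D-k}),\qquad b=\mathbf 1\otimes\mathbf 1,\qquad\beta_0=\tfrac1k\,\mathbf 1_{[k]}\otimes\mathbf 1_{[k]},$$

where $\mathbf 1_{[k]}$ indicates the first $k$ coordinates. This problem is $1$-flat, and $\langle\beta_0,b\rangle=k>0$. We have $H=W(W+\lambda I)^{-1}$, where $W=W_1\otimes W_2$ and $W_l=\Sigma^{1/2}P_lP_l^\top\Sigma^{1/2}$. We fix the factors $P_l\in\mathbb R^{D\times K}$, take $\beta=\beta_0$, and let $T\to\infty$.

**The spectrum of one factor.** Let $k\le K\le D$. Multiply $P_l$ on the right by an orthogonal matrix, depending only on its first $k$ rows, to make it block lower triangular. The row blocks have sizes $(j,k-j,D-k)$, and the column blocks have sizes $(j,k-j,K-k)$. This does not change $W_l$. The block-diagonal part $G$ almost surely has full column rank, and its last block $G_3$ is standard Gaussian. Now

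$$\Sigma^{1/2}P_l=\big(G+O(T^{-1/2})\big)\operatorname{diag}(T^{3/2}I,\ T^{1/2}I,\ I).$$

So the nonzero eigenvalues of $W_l$ form three groups, of orders $T^3$, $T$ and $1$.

The contribution of the first $s$ column blocks to $W_l$ has nonzero eigenvalues that exceed the norm of the remaining contribution by a factor of order at least $T$. By the Davis–Kahan theorem, the eigenspace of the first $s$ groups converges to the span of the first $s$ column blocks of $G$. The three eigenspaces therefore converge to the first coordinate block, the second coordinate block, and $\operatorname{range}(G_3)$.

Let $E_{st}$ be the tensor product of the spectral projections onto group $s$ of $W_1$ and group $t$ of $W_2$. Each $E_{st}$ commutes with $H$.

**The case $K=k$.** Let $\lambda\to0$ and then $T\to\infty$. Then $Hb\to k\beta_0$, so $\Lambda^\otimes(k)\to1$.

**The case $K>k+2$.** Let $\Pi$ project onto $\operatorname{range}(G_3)$ for the second factor. All $o(1)$ terms below are uniform in $\lambda$.

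Suppose first that $\lambda\le T^{5/2}$. The eigenvalues of $W$ on the range of $E_{13}$ have order $T^3$, so $\|Hb\|\ge\sqrt j\,\|\Pi\mathbf 1\|-o(1)$. For $E=\sum_{s,t\le2}E_{st}$ we have $E\beta_0\to\beta_0$. Hence $\langle\beta_0,Hb\rangle\le\|Eb\|+o(1)=k+o(1)$.

Suppose next that $\lambda>T^{5/2}$. Then $\|E_{22}Hb\|=O(T^2/\lambda)$, while $\|E_{11}Hb\|$ is at least of order $\min\{1,T^6/\lambda\}$. So $\|E_{22}Hb\|/\|Hb\|=o(1)$, and the score is at most

$$\|\beta_0-E_{22}\beta_0\|+o(1)\le\sqrt{2j/k}+o(1).$$

Combining the two ranges of $\lambda$,

$$\limsup_{T\to\infty}\ \sup_{\lambda>0}c_p(\tau_{\lambda,P})\le\sqrt{2j/k}+\frac{k}{\sqrt j\,\|\Pi\mathbf 1\|}.$$

The variable $\|\Pi\mathbf 1\|^2/(D-k)$ has law $\mathrm{Beta}(\frac{K-k}2,\frac{D-K}2)$, and it equals $1$ if $K=D$. Hence $\mathbb E\|\Pi\mathbf 1\|^{-2}\le1/(K-k-2)$. For $K\ge400k/\varepsilon^4$, reverse Fatou and Jensen give

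$$\limsup_{T\to\infty}\ \mathbb E\sup_{\lambda>0}c_p(\tau_{\lambda,P})\le\sqrt{\frac{2j}k}+\frac{k}{\sqrt{j(K-k-2)}}\le\frac{2\varepsilon}3 .$$

The same argument with $P_l=I_D$ covers the unprojected attributor. There are finitely many values of $K$, so one large $T$ serves for all of them. Lemma 3.1 completes the proof. ∎

## Appendix B. Proof of Theorem 4.1

We may assume $k\ge54^2$, since otherwise the claim holds by enlarging $C$. Work in the eigenbasis of $F$, and scale $b$ so that $1/\omega\le b_i^2\le1$. Define

$$m=\lambda/\rho,\quad s_2=\sum_ih_i^2,\quad d=\sum_iw_i,\quad\kappa=m+d=k-s_2,\quad u_i=h_i^2+\frac d\kappa w_i,\quad U=\sum_iu_i .$$

Cauchy–Schwarz gives $(s_2+d)^2\le(s_2+d^2/\kappa)(s_2+\kappa)=Uk$. Since $d\le\kappa$, it follows that

$$s_2\le U\le k,\qquad\frac d\kappa\le\frac{\sum_ih_i}{k}\le\sqrt{U/k}. \tag{2}$$

Let $g_i\in\mathbb R^k$ be the rows of $P$, and let $M=Z^\top Z+\lambda I=\lambda I+\sum_i\mu_ig_ig_i^\top$.

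Flipping the signs of rows preserves the law of $P$ and conjugates $H$ by a diagonal sign matrix. So $\mathbb EH$ and $\mathbb EH^2$ are diagonal. For the same reason, the entries $H_{ij}$ with $i<j$ are uncorrelated with each other and with the diagonal entries.

### B.1 The Diagonal of $H$

**Lemma B.1.** We have $\sum_i|\mathbb EH_{ii}-h_i|+\sum_i\mathbb E(H_{ii}-h_i)^2\le CU/k$.

*Proof.* Put

$$t=\operatorname{tr}M^{-1},\qquad\hat h_i=\frac{\mu_it}{1+\mu_it},\qquad\eta_i=H_{ii}-\hat h_i,\qquad\delta_i=\hat h_i-h_i,\qquad r=\rho t.$$

Taking the trace of $MM^{-1}$ gives $k=\lambda t+\sum_iH_{ii}$. Together with (1), this gives

$$X:=m(r-1)+\sum_i\delta_i=-\sum_i\eta_i .$$

The terms $m(r-1)$ and $\delta_i$ all have the same sign. Thus $m|r-1|+\sum_i|\delta_i|=|X|$.

**Step 1: integration by parts.** This is a standard tool for resolvents [14]. Define

$$q_i=\frac{\mu_ig_i^\top M^{-2}g_i}{t},\qquad q_i'=\frac{\mu_ig_i^\top M^{-3}g_i}{t^2},\qquad\mathcal D_i=\frac1t(M^{-1}g_i)\cdot\nabla_{g_i}.$$

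Since $H_{ii}=\mu_ig_i^\top M^{-1}g_i$, we have $0\le q_i'\le q_i\le H_{ii}/(\lambda t)$. Also $\sum_iq_i=\operatorname{tr}((M-\lambda I)M^{-2})/t\le1$. Differentiating $M^{-1}$ gives

$$\operatorname{div}_{g_i}(M^{-1}g_i)=t(1-H_{ii}-q_i),\qquad\mathcal D_it=-2tq_i',\qquad\mathcal D_iH_{ii}=2(1-H_{ii})q_i .$$

Apply $\mathbb E[g_i\cdot V]=\mathbb E\operatorname{div}_{g_i}V$ to $V=\mu_iM^{-1}g_i\,\psi/(1+\mu_it)$. For our choices of $\psi$, this field is smooth, and it and its derivatives have polynomial growth. The result is

$$\mathbb E[\eta_i\psi]=\mathbb E\Big[\hat h_i\big((2\hat h_iq_i'-q_i)\psi+\mathcal D_i\psi\big)\Big],\qquad\text{where }|2\hat h_iq_i'-q_i|\le q_i .$$

Let $\bar q=\mathbb E\sum_i\hat h_iq_i\le1$. Take $\psi=1$ and then $\psi=\eta_i$. Since $|\eta_i|\le1$ and $|\mathcal D_i\eta_i|\le\frac52q_i$, we get

$$\sum_i|\mathbb E\eta_i|\le\bar q,\qquad\sum_i\mathbb E\eta_i^2\le4\bar q. \tag{3}$$

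Next take $\psi=X$. The map $x\mapsto x(1-x)$ is $1$-Lipschitz on $[0,1]$, so

$$|\mathcal D_iX|=2q_i'\Big(\lambda t+\sum_j\hat h_j(1-\hat h_j)\Big)\le2q_i(\kappa+|X|).$$

Summing over $i$ gives $\mathbb EX^2\le2\kappa+3\,\mathbb E|X|$. Hence

$$\mathbb EX^2\le4\kappa+9. \tag{4}$$

**Step 2: replacing $\hat h_i$ by $h_i$.** Let $Y=\sum_ih_i\delta_i$, so that $|Y|=\sum_ih_i|\delta_i|\le|X|$. Direct computation gives

$$\delta_i=(r-1)h_i(1-\hat h_i)=(r-1)(w_i-h_i\delta_i),\qquad X=(r-1)(\kappa-Y).$$

Eliminating $r$, we obtain

$$\kappa\delta_i=w_iX+\delta_i(Y-h_iX).$$

We take expectations in this identity, first directly and then after multiplying by $\delta_i$. Using $|\mathbb EX|\le\bar q$ and $|\delta_i|\le1$,

$$\sum_i|\mathbb E\delta_i|\le\bar q+\frac{2\,\mathbb E|XY|}\kappa,\qquad\sum_i\mathbb E\delta_i^2\le\frac{3\,\mathbb E|XY|}\kappa. \tag{5}$$

**Step 3: the case $m<k/2$.** Here $\sum_ih_i>k/2$, so (2) gives $U>k/4$. It suffices to bound the sums in (3) and (5) by constants. For (3), use $\bar q\le1$. For (5) with $\kappa\ge1$, use (4) and $|Y|\le|X|$. If $\kappa<1$, use (4) and $\sum_i|\delta_i|\le|X|$ directly.

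**Step 4: the case $m\ge k/2$.** Now $|\delta_i|\le|r-1|h_i\le2|X|h_i/k$. Hence $|Y|\le2s_2|X|/k$, and (4) gives $\mathbb E|XY|/\kappa\le Cs_2/k$. It remains to show that $\bar q\le Cs_2/k$.

By Sherman–Morrison, $H_{ii}\le\mu_i\|g_i\|^2/(\lambda+\mu_i\|g_i\|^2)$. Jensen's inequality and $\lambda\ge k\rho/2$ then give $\mathbb EH_{ii}\le2h_i$. We split the terms of $\bar q$ into three kinds.

- If $h_i\le1/2$, then $\hat h_iq_i\le\mu_iH_{ii}/\lambda\le4h_iH_{ii}/k$.
- If $h_i>1/2$ and $r\ge1/2$, then $\lambda t\ge k/4$, so $\hat h_iq_i\le8h_iH_{ii}/k$.
- The remaining terms sum to at most $1$. They occur only if $s_2>1/4$ and $r<1/2$. The latter event forces $|X|\ge k/4$, so by (4) it has probability at most $C/k$.

Thus $\bar q\le Cs_2/k\le CU/k$. ∎

### B.2 The Diagonal of $H^2$

**Lemma B.2.** Let $Q_i=\mathbb E(H^2)_{ii}$. Then $\sum_i|Q_i-u_i|\le CU/\sqrt k$.

*Proof.* Regard all quantities as functions of $\lambda$. Differentiating (1) gives $\lambda\partial_\lambda\log\rho=m/\kappa\in(0,1]$. Therefore

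$$\partial_\lambda(\lambda h_i)=h_i-\frac m\kappa w_i=u_i,\qquad\text{while}\qquad\partial_\lambda(\lambda H)=H^2 .$$

The logarithms of $h_i,w_i,d,m$ and $\kappa$ are $1$-Lipschitz in $\log\lambda$, so $\log u_i$ is $3$-Lipschitz. Since $\lambda\partial_\lambda H^2=-2(H^2-H^3)$, the function $\log Q_i$ is $2$-Lipschitz.

Let $\epsilon=k^{-1/2}$, and let $\bar Q_i$ and $\bar u_i$ be the averages over $[\lambda,(1+\epsilon)\lambda]$. Then $\bar Q_i-\bar u_i$ is the difference quotient of $\lambda(\mathbb EH_{ii}-h_i)$ over this interval. Lemma B.1 at the two endpoints gives

$$\sum_i|\bar Q_i-\bar u_i|\le\frac{CU}{k\epsilon}.$$

In particular, $\sum_i\bar Q_i\le CU$. The Lipschitz bounds give $|u_i-\bar u_i|\le C\epsilon u_i$ and $|Q_i-\bar Q_i|\le C\epsilon\bar Q_i$. Summing the three errors proves the lemma. ∎

### B.3 Fluctuations

**Lemma B.3.** We have $\operatorname{Var}\langle\beta,Hb\rangle\le CU/\sqrt k$ and $\operatorname{Var}\|Hb\|^2\le CU^2/\sqrt k$.

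*Proof.* By sign symmetry, $\|\beta\|\le1$ and $|b_i|\le1$,

$$\operatorname{Var}\langle\beta,Hb\rangle\le\sum_i\mathbb E(H_{ii}-h_i)^2+2\max_i\sum_{j\ne i}\mathbb EH_{ij}^2 .$$

Lemmas B.1 and B.2 give

$$\sum_{j\ne i}\mathbb EH_{ij}^2\le Q_i-(\mathbb EH_{ii})^2\le\frac d\kappa w_i+\frac{CU}{\sqrt k}.$$

Since $w_i\le\sqrt U$, the first claim follows from (2).

For the second claim we use the Efron–Stein inequality [15, Section 3.1]. It states that $\operatorname{Var}\Psi\le\sum_j\mathbb E(\Psi-\Psi_j)^2$ whenever $\Psi$ is a square-integrable function of independent variables and $\Psi_j$ does not depend on the $j$th one. We apply it to the $k$ columns of $P$.

Let $H'$ be $H$ computed without the first column. Block inversion gives

$$H-H'=yy^\top,\qquad y=\frac{ZM^{-1}e_1}{\sqrt{(M^{-1})_{11}}}.$$

Let $B=I-\lambda M^{-1}$. Then $0\preceq B\prec I$, $HZ=ZB$ and $\operatorname{tr}B^2=\operatorname{tr}H^2$. For $s=0,1$,

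$$\|H^sy\|^2=\frac{(B^{2s+1}(I-B))_{11}}{(I-B)_{11}}\le(B^{2s+1})_{11}.$$

The inequality is Chebyshev's association inequality for the spectral measure of $B$ at $e_1$. Jensen's inequality gives $(B_{11})^3\le(B^3)_{11}$. So the vector $y'=(H+H')y=2Hy-\|y\|^2y$ satisfies $\|y'\|^2\le9(B^3)_{11}$.

The law of $B$ is invariant under orthogonal conjugation. The fourth-moment formula on the sphere therefore gives

$$k\,\mathbb E\|y\|^2\|y'\|^2\le\frac{9\,\mathbb E[\operatorname{tr}B\operatorname{tr}B^3+2\operatorname{tr}B^4]}{k+2}\le\frac{27}{\sqrt k}\,\mathbb E(\operatorname{tr}H^2)^2. \tag{6}$$

The last step uses $\operatorname{tr}B^4\le\operatorname{tr}B\operatorname{tr}B^3\le\sqrt k\,(\operatorname{tr}B^2)^2$.

Since $\operatorname{tr}H^2-\operatorname{tr}H'^2=\langle y,y'\rangle$, Efron–Stein bounds $\operatorname{Var}(\operatorname{tr}H^2)$ by (6). As $\sqrt k\ge54$, Lemma B.2 then gives

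$$\mathbb E(\operatorname{tr}H^2)^2\le2(\mathbb E\operatorname{tr}H^2)^2\le CU^2 .$$

Finally, $\|Hb\|^2-\|H'b\|^2=\langle y,b\rangle\langle y',b\rangle$. Flipping rows of $P$ by a random diagonal sign matrix $\Xi$ maps $(y,y')$ to $(\Xi y,\Xi y')$. For every vector $x$ we have $\mathbb E_\Xi\langle\Xi x,b\rangle^4\le3\|x\|^4$. By Cauchy–Schwarz,

$$\mathbb E\langle y,b\rangle^2\langle y',b\rangle^2\le3\,\mathbb E\|y\|^2\|y'\|^2 .$$

Efron–Stein and (6) now prove the second claim. ∎

### B.4 Completing the Proof

Define

$$N^2=\sum_ib_i^2u_i\ge U/\omega,\qquad\bar\chi=\frac1N\sum_i\beta_ih_ib_i=\frac{c_\infty(\rho)}{\sqrt{1+\nu_k(\rho)}}.$$

Let $\chi=\langle\beta,Hb\rangle/\|Hb\|$, so that $\mathbb E\chi=c_k(\lambda)$. Put $\ell=\|Hb\|/N$ and $\Delta=\ell^2-1$. Then $\chi\ell=\langle\beta,Hb\rangle/N$. Lemmas B.1–B.3 and $U\le k$ give

$$|\mathbb E[\chi\ell]-\bar\chi|\le C\sqrt{\frac\omega k},\qquad\mathbb E(\chi\ell-\bar\chi)^2\le\frac{C\omega}{\sqrt k},\qquad|\mathbb E\Delta|\le\frac{C\omega}{\sqrt k},\qquad\mathbb E\Delta^2\le\frac{C\omega^2}{\sqrt k}.$$

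Since $|\chi|\le1$, we have the pointwise bound

$$\big|\chi-\chi\ell(1-\Delta/2)\big|=|\chi|\,\frac{(\ell-1)^2(\ell+2)}2\le\Delta^2 .$$

Taking expectations and using $|\bar\chi|\le1$,

$$|\mathbb E\chi-\bar\chi|\le|\mathbb E[\chi\ell]-\bar\chi|+\tfrac12|\mathbb E\Delta|+\tfrac12\sqrt{\mathbb E(\chi\ell-\bar\chi)^2\ \mathbb E\Delta^2}+\mathbb E\Delta^2\le\frac{C\omega^2}{\sqrt k}.$$

This proves Theorem 4.1. ∎
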